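\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb,mathrsfs,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\Q}{\mathscr{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ka}{\bar{\mathbf{K}}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\lala}{\boldsymbol{\lambda}}
\DeclareMathOperator{\Ex}{Ex}
\newenvironment{proofof}[1]{\par\medskip\noindent{\bfseries Proof of #1.\ }}{\qed\medskip}

\begin{document}
\title{The Natural Extension of Finite Choice Assessments Made Simple}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Natural Extension Made Simple}
\institute{}
\maketitle

\begin{abstract}
Decadt, De Bock and De Cooman characterised the natural extension of a finite assessment by means of finitely many systems of linear inequalities.
We give a short proof of their theorem directly from the coherence axioms.
It enlarges one finite set of options as far as possible without making it desirable, and then applies the binary combination axiom once.
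No representation theorem, general formula for the natural extension or axiom of choice is needed.
The same argument proves the result that carries their theorem over to choice functions.
\end{abstract}

\section{Introduction}\label{sec:intro}

A subject whose probabilities are only partly known may be unable to single out a best option.
Choice functions model this by returning a set of options, and the coherence axioms of De Bock and De Cooman \cite{dbdc18,dbdc19} govern how choices from different sets fit together.
The axioms also support inference: an option can be rejected whenever every coherent model that agrees with the observed choices rejects it.
This kind of inference is called natural extension.

Decadt, De Bock and De Cooman \cite{decadt20} showed how to compute it from finitely many observations.
Their main result, Theorem~\ref{th:main} below, says when an option set belongs to the natural extension of a finite assessment.
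They derive it from a general formula for the natural extension \cite[Theorem~10]{dbdc18}, by merging repeated sets in positive combinations and eliminating the positive singletons.

Two other routes are available.
Campbell-Moore \cite{cm24} works with an $n$-ary combination axiom and a dominance axiom, and verifies that a candidate for the natural extension is coherent.
To reach the present axioms, she then derives hers from them, using a double induction for the $n$-ary one.
Alternatively, one can invoke the representation of coherent models by sets of preference orders \cite[Theorem~7]{dbdc18}, \cite[Theorem~9]{dbdc19}.
The deduction is then short, but the work has moved into the representation theorem, which is proved in \cite{dbdc18} by applying Zorn's lemma to coherent models and analysing the maximal ones.
Abstract versions of that theorem appear in \cite{db23,dcvcdb23}, and the later work \cite{decadt24} takes sets of preference orders as its starting point.

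Our proof rests on the following observation.
Fix a finite set $T$ of options that is not desirable.
Then the options whose addition to $T$ makes it desirable form a convex cone that misses $T$.
If $T$ is maximal among the non-desirable subsets of a finite set containing the assessed options, this cone also meets every assessed set.
Such a cone is all that the hard direction of the theorem requires.

Sections~\ref{sec:choice} and~\ref{sec:sets} give the definitions.
Section~\ref{sec:finite} states the observation as a lemma, followed by the main theorem.
Section~\ref{sec:back} treats the passage to choice functions, and Section~\ref{sec:conc} concludes.
All proofs are in the Appendix, and none of them relies on a cited result.

\section{Choice functions}\label{sec:choice}

Options are the elements of the vector space $\V$ of real-valued functions on a set $\mathcal{X}$, ordered pointwise.
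We let $\V_{>0}\coloneqq\{u\in\V\colon 0\leq u,\ u\neq0\}$.\footnote{The proofs apply unchanged to any ordered real vector space.}
The set of all finite subsets of $\V$, including $\emptyset$, is $\Q$, and $A-u\coloneqq\{v-u\colon v\in A\}$.
We write $\R^{n,+}$ for the set of $\lala\in\R^n$ whose entries are non-negative and have a positive sum, so that $\R^{0,+}=\emptyset$.
For $\uu\in\V^n$ we let $\lala\uu\coloneqq\sum_{j=1}^n\lambda_ju_j$.

A \emph{choice function} is a map $C\colon\Q\to\Q$ with $C(A)\subseteq A$ for all $A\in\Q$.
The options in $R_C(A)\coloneqq A\setminus C(A)$ are \emph{rejected} from $A$.
The sets that cause zero to be rejected are collected in
\[
K_C\coloneqq\{A\in\Q\colon 0\notin C(A\cup\{0\})\}.
\]
We call $C$ \emph{coherent} if, for all $A,B\in\Q$:
\begin{itemize}
\item[$\mathrm{C}_0$.] if $A\neq\emptyset$, then $C(A)\neq\emptyset$;
\item[$\mathrm{C}_1$.] if $u\in A$, then $u\in C(A)\Leftrightarrow0\in C(A-u)$;
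\item[$\mathrm{C}_2$.] $\{u\}\in K_C$ for all $u\in\V_{>0}$;
\item[$\mathrm{C}_3$.] if $A,B\in K_C$ and $\lala\colon A\times B\to\R^{2,+}$, then $\{\lala(\uu)\uu\colon\uu\in A\times B\}\in K_C$;
\item[$\mathrm{C}_4$.] if $A\subseteq B$, then $R_C(A)\subseteq R_C(B)$.
\end{itemize}
For an arbitrary choice function $C$, let $\mathcal{C}_C$ be the set of coherent choice functions $C'$ with $C'(A)\subseteq C(A)$ for all $A\in\Q$.
We call $C$ \emph{consistent} if $\mathcal{C}_C\neq\emptyset$.
Its \emph{natural extension} is given by $\Ex(C)(A)\coloneqq\bigcup_{C'\in\mathcal{C}_C}C'(A)$.

\medskip\noindent\emph{Example 1.1.}
In $\V=\R^2$, let $a\coloneqq(1,-1)$, $b\coloneqq(-2,1)$ and $c\coloneqq(-1,1)$.
A subject reports $C(\{0,a,b\})=\{a,b\}$ and $C(\{0,c\})=\{c\}$.
Nothing else is known, so we set $C(A)=A$ for all other $A$.
Must she reject $0$ from $\{0,b\}$?\hfill$\lozenge$

\section{Sets of desirable option sets}\label{sec:sets}

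An option set is thought of as desirable when it contains an option that is preferred to zero.
A set $K\subseteq\Q$ of desirable option sets is called \emph{coherent} if:\footnote{In \cite{decadt20}, axiom $\mathrm{K}_3$ is printed with $\subseteq K$. Membership is meant, as in \cite{dbdc18,dbdc19}.}
\begin{itemize}
\item[$\mathrm{K}_0$.] if $A\in K$, then $A\setminus\{0\}\in K$;
\item[$\mathrm{K}_1$.] $\{0\}\notin K$;
\item[$\mathrm{K}_2$.] $\{u\}\in K$ for all $u\in\V_{>0}$;
\item[$\mathrm{K}_3$.] if $A,B\in K$ and $\lala\colon A\times B\to\R^{2,+}$, then $\{\lala(\uu)\uu\colon\uu\in A\times B\}\in K$;
\item[$\mathrm{K}_4$.] if $A\in K$ and $A\subseteq B\in\Q$, then $B\in K$.
\end{itemize}
For such a $K$, axioms $\mathrm{K}_1$ and $\mathrm{K}_4$ give $\emptyset\notin K$, while $\mathrm{K}_0$ and $\mathrm{K}_4$ give
\begin{equation}\label{eq:zero}
A\in K\Leftrightarrow A\cup\{0\}\in K\Leftrightarrow A\setminus\{0\}\in K\quad\text{for all }A\in\Q.
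\end{equation}
An \emph{assessment} is a set $\A\subseteq\Q$.
With $\Ka(\A)$ the set of all coherent $K\supseteq\A$, its \emph{natural extension} is $\Ex(\A)\coloneqq\bigcap\Ka(\A)$, where $\bigcap\emptyset=\Q$.
Thus $S\in\Q$ lies outside $\Ex(\A)$ exactly when some coherent $K\supseteq\A$ does not contain $S$.

\section{Natural extension for finite assessments}\label{sec:finite}

By a \emph{cone} we mean a set $D\subseteq\V$ that is closed under addition and under multiplication by positive scalars.
Equivalently, $\lala\uu\in D$ for all $n$, $\uu\in D^n$ and $\lala\in\R^{n,+}$.
It suffices to check this for $n=2$.

\begin{lemma}\label{lem:sep}
Let $K$ be coherent, let $A_1,\dots,A_n\in K$ with $n\geq0$, and let $S\in\Q\setminus K$.
Then there is a cone $D\supseteq\V_{>0}$ that meets every $A_j$ and is disjoint from $S\cup\{0\}$.
\end{lemma}

The statement is a finite form of the representation theorem of \cite{dbdc18,dbdc19}; our contribution is its direct proof, with the cone
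\[
D=\{v\in\V\colon T\cup\{v\}\in K\}
\]
for a suitable finite $T$.
That this is a cone when $T=\emptyset$ is part of \cite[Lemma~13]{dbdc18}.
Choosing the coefficients in $\mathrm{K}_3$ so as to leave some options untouched is a device from that paper as well, and taking $T$ maximal is a finite instance of the Lindenbaum argument for multiple-conclusion logic \cite{scott74}.

The lemma gives one direction of the main theorem.
The other direction uses the standard coherent model associated with a cone \cite[Lemma~12]{dbdc18}.

\begin{theorem}[{\cite[Section~5]{decadt20}}]\label{th:main}
Let $\A=\{A_1,\dots,A_n\}\subseteq\Q$ with $n\geq0$, and let $S\in\Q$.
Then $S\in\Ex(\A)$ if and only if at least one of the following holds:
\begin{enumerate}
\item[(i)] $S\cap\V_{>0}\neq\emptyset$;
\item[(ii)] $n\neq0$ and, for every $\uu\in\times_{j=1}^nA_j$, there are $s\in S\cup\{0\}$ and $\lala\in\R^{n,+}$ such that $\lala\uu\leq s$.
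\end{enumerate}
\end{theorem}

Here $\Ka(\A)$ may be empty, the sets $A_j$ may be empty or repeated, and $\mathcal{X}$ may be infinite.

\medskip\noindent\emph{Example 1.2.}
Let $\A\coloneqq\{\{a,b\},\{c\}\}$.
The tuples to consider are $(a,c)$ and $(b,c)$.
Since $a+c\leq0$ and $b+0c\leq b$, we find that $\{b\}\in\Ex(\A)$.
Every positive combination of $b$ and $c$ has a positive second coordinate, so $\emptyset\notin\Ex(\A)$.\hfill$\lozenge$

\section{Back to choice functions}\label{sec:back}

To apply Theorem~\ref{th:main} to observed choices, one translates between the two kinds of model.
For any $K\subseteq\Q$ and any choice function $C$, let
\begin{align*}
C_K(A)&\coloneqq\{u\in A\colon(A-u)\setminus\{0\}\notin K\}\quad\text{for all }A\in\Q,\\
\A_C&\coloneqq\{C(A)-u\colon A\in\Q,\ u\in R_C(A)\}.
\end{align*}
The next two results are from \cite[Section~4]{decadt20}; see also \cite[Proposition~4]{dbdc19} for the first.
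We prove them too, because their only substantial step also follows from Lemma~\ref{lem:sep}.
This replaces the construction in \cite{decadt20} of coefficients along the orbits of a map.

\begin{proposition}\label{prop:corr}
The coherent choice functions are exactly the functions $C_K$ with $K$ coherent.
\end{proposition}

\begin{theorem}\label{th:choice}
A choice function $C$ is consistent if and only if $\emptyset\notin\Ex(\A_C)$.
Moreover, $\Ex(C)(A)=C_{\Ex(\A_C)}(A)$ for all $A\in\Q$.
\end{theorem}

If $C(A)\neq A$ for only finitely many $A$, then $\A_C$ is finite.
Theorem~\ref{th:main} then decides consistency, by taking $S=\emptyset$.
It also decides whether $u\in A$ belongs to $\Ex(C)(A)$, by taking $S=(A-u)\setminus\{0\}$.

\medskip\noindent\emph{Example 1.3.}
For the choices in Example~1.1, $\A_C$ is the assessment of Example~1.2.
So these choices are consistent, and $0$ must be rejected from $\{0,b\}$.\hfill$\lozenge$

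\section{Conclusion}\label{sec:conc}

The characterisation behind the algorithm of \cite{decadt20} follows from one maximal finite set and one application of $\mathrm{K}_3$.
Combinations of more than two options are formed only inside a cone, where they need no justification.
The $n$-ary combination rule and the dominance rule for option sets, which the direct proofs in the literature establish along the way, can therefore be skipped.

\begin{thebibliography}{8}

\bibitem{cm24}
Campbell-Moore, C.: Results about sets of desirable gamble sets. arXiv:2404.17924 (2024)

\bibitem{db23}
De Bock, J.: A theory of desirable things. In: ISIPTA 2023. Proceedings of Machine Learning Research, vol.~215, pp.~141--152 (2023)

\bibitem{dbdc18}
De Bock, J., de Cooman, G.: A desirability-based axiomatisation for coherent choice functions. arXiv:1806.01044 (2018)

\bibitem{dbdc19}
De Bock, J., de Cooman, G.: Interpreting, axiomatising and representing coherent choice functions in terms of desirability. arXiv:1903.00336 (2019)

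\bibitem{dcvcdb23}
de Cooman, G., Van Camp, A., De Bock, J.: The logic behind desirable sets of things, and its filter representation. arXiv:2302.08176 (2023)

\bibitem{decadt20}
Decadt, A., De Bock, J., de Cooman, G.: Inference with choice functions made practical. arXiv:2005.03098 (2020)

\bibitem{decadt24}
Decadt, A., Erreygers, A., De Bock, J.: Extending choice assessments to choice functions: an algorithm for computing the natural extension. arXiv:2407.21164 (2024)

\bibitem{scott74}
Scott, D.: Completeness and axiomatizability in many-valued logic. In: Proceedings of the Tarski Symposium. Proceedings of Symposia in Pure Mathematics, vol.~25, pp.~411--435. American Mathematical Society (1974)

\end{thebibliography}

\section*{Appendix}

\begin{proofof}{Lemma~\ref{lem:sep}}
By \eqref{eq:zero}, $S\cup\{0\}\notin K$.
So we can choose a set $T\notin K$ that is maximal, with respect to inclusion, subject to
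\[
S\cup\{0\}\subseteq T\subseteq S\cup\{0\}\cup A_1\cup\dots\cup A_n;
\]
there are only finitely many candidates.
Let $D\coloneqq\{v\in\V\colon T\cup\{v\}\in K\}$.

Since $T\notin K$, the set $D$ is disjoint from $T\supseteq S\cup\{0\}$.
It includes $\V_{>0}$ by $\mathrm{K}_2$ and $\mathrm{K}_4$.
Each $A_j$ has an element outside $T$ by $\mathrm{K}_4$, and this element lies in $D$ because $T$ is maximal.

To see that $D$ is a cone, take $v,w\in D$ and $(\alpha,\beta)\in\R^{2,+}$.
Apply $\mathrm{K}_3$ to $T\cup\{v\}$ and $T\cup\{w\}$ with
\[
\lala(x,y)\coloneqq
\begin{cases}
(1,0)&\text{if }x\in T,\\
(0,1)&\text{if }x\notin T\text{ and }y\in T,\\
(\alpha,\beta)&\text{otherwise, that is, if }(x,y)=(v,w).
\end{cases}
\]
The resulting member of $K$ is a subset of $T\cup\{\alpha v+\beta w\}$, so $\alpha v+\beta w\in D$ by $\mathrm{K}_4$.
\end{proofof}

\begin{proofof}{Theorem~\ref{th:main}}
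We show that $S\notin\Ex(\A)$ if and only if (i) and (ii) both fail.

Suppose that $S\notin\Ex(\A)$, so $S\notin K$ for some coherent $K\supseteq\A$.
Take $D$ as in Lemma~\ref{lem:sep} and pick $u_j\in A_j\cap D$ for each $j$.
The cone $D$ contains all of $\V_{>0}$ and every $\lala\uu$ with $\lala\in\R^{n,+}$.
Hence it contains every $s\geq\lala\uu$, because $s-\lala\uu\in\V_{>0}\cup\{0\}$.
As $D$ is disjoint from $S\cup\{0\}$, both conditions fail.

Conversely, suppose that both fail.
Then there is a tuple $\uu\in\times_{j=1}^nA_j$, the empty tuple if $n=0$, for which
\[
D\coloneqq\V_{>0}\cup\{v\in\V\colon\lala\uu\leq v\text{ for some }\lala\in\R^{n,+}\}
\]
is disjoint from $S\cup\{0\}$.
Both parts of this union are cones, and the second is stable under adding elements of the first, so $D$ is a cone.
Let $K\coloneqq\{B\in\Q\colon B\cap D\neq\emptyset\}$.
This set satisfies $\mathrm{K}_0$ and $\mathrm{K}_1$ because $0\notin D$, $\mathrm{K}_2$ because $\V_{>0}\subseteq D$, $\mathrm{K}_3$ because $D$ is a cone, and $\mathrm{K}_4$ by its form.
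It contains every $A_j$, since $u_j\in D$, and it does not contain $S$.
Hence $S\notin\Ex(\A)$.
\end{proofof}

This completes the proof of the main theorem.
The remainder concerns Section~\ref{sec:back}.
For coherent $K$, Equation~\eqref{eq:zero} gives
\begin{equation}\label{eq:CK}
C_K(A)=\{u\in A\colon A-u\notin K\}\quad\text{for all }A\in\Q.
\end{equation}

\begin{lemma}\label{lem:chosen}
If $K$ is coherent, $A\in\Q$ and $u\in R_{C_K}(A)$, then $C_K(A)-u\in K$.
\end{lemma}
\begin{proof}
Suppose that $S\coloneqq C_K(A)-u\notin K$.
By \eqref{eq:CK}, the finitely many sets $A-v$ with $v\in R_{C_K}(A)$ belong to $K$.
Lemma~\ref{lem:sep} gives a cone $D$ that meets all of them and is disjoint from $S\cup\{0\}$.
Write $v\prec w$ if $w-v\in D$.
This is a strict partial order, and no rejected option is maximal in $A$.
As $A$ is finite and $u$ is rejected, there is a maximal $w\in A$ with $u\prec w$.
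Then $w\in C_K(A)$, so $w-u\in S\cap D$, a contradiction.
\qed
\end{proof}

\begin{proofof}{Proposition~\ref{prop:corr}}
Let $C$ be coherent.
Then $K_C$ satisfies $\mathrm{K}_0$ by definition, $\mathrm{K}_1$ because $C(\{0\})=\{0\}$ by $\mathrm{C}_0$, and $\mathrm{K}_2$--$\mathrm{K}_4$ by $\mathrm{C}_2$--$\mathrm{C}_4$, respectively.
For $u\in A$ we have $0\in A-u$, so $\mathrm{C}_1$ says that $u\in C(A)$ if and only if $A-u\notin K_C$.
By \eqref{eq:CK}, $C=C_{K_C}$.

Now let $K$ be coherent.
Equations~\eqref{eq:zero} and~\eqref{eq:CK} give $K_{C_K}=K$, so $C_K$ satisfies $\mathrm{C}_2$ and $\mathrm{C}_3$.
Axiom $\mathrm{C}_1$ follows from \eqref{eq:CK}, and $\mathrm{C}_4$ from \eqref{eq:CK} and $\mathrm{K}_4$.
Finally, if $A\neq\emptyset$ and $C_K(A)=\emptyset$, then Lemma~\ref{lem:chosen} gives $\emptyset\in K$, which is impossible.
So $\mathrm{C}_0$ holds.
\end{proofof}

\begin{proofof}{Theorem~\ref{th:choice}}
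We claim that, for coherent $K$,
\[
\A_C\subseteq K\quad\Leftrightarrow\quad C_K(A)\subseteq C(A)\text{ for all }A\in\Q.
\]
Take any $A\in\Q$ and $u\in R_C(A)$.
If the left side holds, then $C(A)-u\in K$, so $A-u\in K$ by $\mathrm{K}_4$, and $u\notin C_K(A)$ by \eqref{eq:CK}.
If the right side holds, then $u\in R_{C_K}(A)$, so $C_K(A)-u\in K$ by Lemma~\ref{lem:chosen}, and $C(A)-u\in K$ by $\mathrm{K}_4$.
This proves the claim.

Together with Proposition~\ref{prop:corr}, it shows that $\mathcal{C}_C=\{C_K\colon K\in\Ka(\A_C)\}$.
So $C$ is consistent if and only if $\Ka(\A_C)\neq\emptyset$.
This is equivalent to $\emptyset\notin\Ex(\A_C)$, because no coherent $K$ contains $\emptyset$.
Moreover, an option $u\in A$ belongs to $\Ex(C)(A)$ if and only if $(A-u)\setminus\{0\}\notin K$ for some $K\in\Ka(\A_C)$, that is, if and only if $u\in C_{\Ex(\A_C)}(A)$.
\end{proofof}

\end{document}
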